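# Polylogarithmically many linear solves for the $H^1$-projection onto the Gibbs simplex and for general convex integrands

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49M15, 65K15, 90C25.

*Key words and phrases.* Gibbs simplex, metric projection, path-following, mesh independence, iteration complexity, convex integrands, variational inequalities.

## Abstract

The number of linear elliptic solves needed for the $H^1$-projection onto the Gibbs simplex with $n$ phases is studied in function space. For bounded loads, a Newton path-following method with a weighted exponential penalty is shown to reach accuracy $\varepsilon$ in $O(n^2\log^2(n/\varepsilon))$ steps, with feasible iterates. In contrast, semismooth Newton path-following for the Moreau-Yosida regularization needs at least of order $\varepsilon^{-1/2}/\log(1/\varepsilon)$ steps in the worst case, whatever the parameter updates. The two-phase projection is then shown to be universal. For every fixed $n$, the squared $H^1$-norm plus the integral of an arbitrary convex, uniformly Lipschitz integrand on $\mathbb R^n$ can be minimized with $O(\log^{3n+2}(1/\varepsilon))$ scalar linear solves. A polylogarithmic bound follows for variational inequalities with a strongly monotone Lipschitz operator, pointwise convex constraints, and a sufficiently integrable multiplier. Linear solves are assumed exact. The upper bounds require no strict complementarity and hold with the same constants on every finite weighted graph.

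## 1 Introduction

Phase field models with several components, as used in topology optimization [3] or data segmentation [8], describe the state by a vector of volume fractions. In each of its iterations, a projected gradient method for such a model has to solve

$$\min\Big\{J(u):=\tfrac12\|u-\varphi\|^2\ \text{ over } u\in\mathbb V\ \Big|\ u\in\mathcal G\Big\},\qquad \mathcal G:=\{u\in\mathbb V\mid \mathbf 1^\top u=1,\ u\ge0\}.\tag{P}$$

Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $V:=H^1(\Omega)$, $\mathbb V:=V^n$, $\varphi\in\mathbb V$, and $\|\cdot\|$ is the $H^1$-norm. We write $A=-\Delta+1$ for the associated Neumann operator and call $f:=A\varphi$ the load. Problem (P) is a prototype for the class

$$\min\Big\{\mathcal J(u):=\tfrac12\|u\|^2+\int\Phi(x,u)\ \text{ over } u\in\mathbb V\Big\},\tag{Q}$$

in which $\Phi(x,\cdot)$ is convex on $\mathbb R^n$ and may be nonsmooth.

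Adam, Hintermüller, and Surowiec [1], building on [10], solve (P) by a semismooth Newton method along the Moreau-Yosida path, and they report iteration counts that grow little or not at all under mesh refinement. The underlying theory gives local superlinear convergence for each fixed penalty parameter, as well as convergence of the path. It leaves open how many linear problems have to be solved in total to reach accuracy $\varepsilon$. We answer this question in three steps.

1. If $f$ is bounded, a Newton method that follows a weighted exponential penalty path solves (P) in $O(n^2\log^2(nM/\varepsilon))$ steps, where $M=\max(1,\|f\|_\infty)$. All iterates lie in $\mathcal G$, so the mesh-dependent feasibility restoration of [1] is not needed (Theorem 4.1).
2. No such bound holds for the iteration of [1]. For every small $\varepsilon$ there is a load with $\|f\|_\infty\le3$ for which every sequence of penalty parameters requires at least of order $\varepsilon^{-1/2}/\log(1/\varepsilon)$ steps (Theorem 4.2).
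3. If $\Phi(x,\cdot)$ is convex and Lipschitz, uniformly in $x$, then (Q) reduces to polylogarithmically many two-phase projections. Altogether $C_n\log^{3n+2}(1/\varepsilon)$ scalar solves suffice, where $C_n$ depends on $n$ alone and the accuracy is measured relative to the Lipschitz constant and the volume (Theorem 5.4).

A *scalar solve* is the exact solution of one equation $(A+c)w=g$ with a coefficient $0\le c\in L^1$. The third statement is the main result. It uses only values of $\Phi$, allows merely measurable dependence on $x$, and requires neither a comparison principle for (Q) nor any information on active sets. Its proof is an induction on $n$. Directions of descent are obtained from problems with $n-1$ components, posed on the faces of dyadic cubes, and a two-phase projection decides where in $\Omega$ each direction is used.

Let us compare this with earlier work. Estimates for the length of Moreau-Yosida paths, such as those in [11], control the regularization error but do not count Newton steps. Unregularized active set methods are mesh dependent for obstacle problems; see [17]. For the proximal method of [13], the analysis in [12] gives sublinear rates for the scalar obstacle problem, and linear rates under assumptions on the free boundary. Each step there is a nonlinear problem. Multigrid methods for simplex constraints are developed in [14, 9], and sharp mesh-dependent rates of multigrid methods for scalar obstacle problems are derived in [18].

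For scalar problems on graphs, Chen, Peng, and Wang [4] obtain nearly linear running time by sparsification and vertex elimination, which are inherently discrete operations. Vladu [20] solves quadratic programs with a symmetric M-matrix and $N$ nonnegative unknowns by $\widetilde O(N^{1/3})$ linear solves; see also [16] for recent work on complementarity problems. Our counts do not involve the number of unknowns. We know of no earlier polylogarithmic bound on the number of linear solves for (P) with $n\ge3$, or for the vector-valued class (Q).

The paper proceeds as follows. Section 2 gives maximum norm estimates for the penalty path, and Section 3 analyzes one Newton step. In Section 4 we derive the upper and the lower bound for path-following. Section 5 treats (Q), and Section 6 applies the result to general projections and to variational inequalities.

## 2 Sensitivity Analysis

In order to cover discretizations as well, we work in either of two settings.

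- **(C)** $X=\Omega$ with Lebesgue measure, $V=H^1(\Omega)$, and $\hat v:=v$.
- **(D)** $X$ is the vertex set of a finite graph with positive vertex and edge weights, and $V=\mathbb R^X$. On an edge from $x$ to $y$ we put $\nabla v:=v(y)-v(x)$ and $\hat v:=(v(x)+v(y))/2$. Integrals of edge quantities are weighted sums over the edges. All other integrals are weighted sums over $X$.

Piecewise affine elements with lumped mass on a nonobtuse mesh are of type (D). In both settings,
$$\|v\|^2=\int|\nabla v|^2+\int|v|^2,\qquad \nabla(rv)=\hat r\,\nabla v+\hat v\,\nabla r\quad\text{for bounded } r,v .$$
We denote the inner product by $(\cdot,\cdot)$ and put $|X|:=\int1$. The statement $Aw=g\in L^1$ means that $(w,\zeta)=\int g\zeta$ for all $\zeta\in V\cap L^\infty$. In particular, $A1=1$. On $\mathbb R^n$, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm, and $\|w\|_\infty:=\max_i\|w_i\|_{L^\infty}$.

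The standing assumptions for (P) are that $n\ge2$, that $f=A\varphi\in L^1$, and that there are $\omega\in L^1$, $h\in V$, and $M\ge1$ with
$$|f_i|\le\omega,\qquad Ah=\omega,\qquad 0\le h\le M.\tag{1}$$
For bounded $f$ one may take $\omega=h=M=\max(1,\|f\|_\infty)$. Unbounded weights will be needed in Section 5. Note that $\int\omega=\int h\le M|X|$.

We begin with a form of Kato's inequality.

**Lemma 2.1.** *Let $q(z)=\max_l p_l\cdot z$ for finitely many $p_l\in\mathbb R^n$, and let $w\in\mathbb V$ and $b\in V$ satisfy $Aw,Ab\in L^1$. Suppose that a.e. on $\{q(w)>b\}$ every maximizing $p_l$ satisfies $p_l\cdot Aw\le Ab$. Then $q(w)\le b$.*

*Proof.* The function $q_\sigma(z):=\sigma\log\sum_l\exp(p_l\cdot z/\sigma)$ is convex, and its gradient $q_\sigma'$ is bounded and Lipschitz. For $0\le\zeta\in V\cap L^\infty$, convexity gives
$$\nabla(q_\sigma(w))\cdot\nabla\zeta\le\nabla w\cdot\nabla(\zeta q_\sigma'(w)).$$
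In (C) this follows from the chain rule, and in (D) from the gradient inequality at both ends of an edge. Hence,
$$(q_\sigma(w),\zeta)\le\int\zeta\,q_\sigma'(w)\cdot Aw+\int\zeta\,\big(q_\sigma(w)-q_\sigma'(w)\cdot w\big).$$
As $\sigma\downarrow0$, $q_\sigma(w)\to q(w)$ uniformly and weakly in $V$. Moreover, $q_\sigma'(w)$ tends pointwise to the mean $\xi$ of the maximizing $p_l$, and $\xi\cdot w=q(w)$. Thus $(q(w),\zeta)\le\int\zeta\,\xi\cdot Aw$. For $\zeta=\min((q(w)-b)_+,1)$ we obtain $\|\zeta\|^2\le(q(w)-b,\zeta)\le0$. □

Let $P:=I-\frac1n\mathbf 1\mathbf 1^\top$. All maximum norm estimates along the path come from the next lemma.

**Lemma 2.2.** *Let $\kappa,\beta\ge0$, and let $w\in\mathbb V$ satisfy $\mathbf 1^\top w=0$ and $Aw=Pg$ with $g\in L^1$. If*
$$g_i\le\beta\omega\ \text{ on }\{w_i>\kappa\},\qquad g_i\ge-\beta\omega\ \text{ on }\{w_i<-\kappa\}$$
*for all $i$, then $\|w\|_\infty\le n\kappa+2\beta M$.*

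*Proof.* Take $q(z)=\max_{i\ne j}(z_i-z_j)$ and $b=n\kappa+2\beta h$. Since $\mathbf 1^\top w=0$, we have $\max_iw_i\ge q(w)/n$, $\min_jw_j\le-q(w)/n$, and $|w|_\infty\le q(w)$. On $\{q(w)>b\}$, every maximizing pair therefore satisfies $w_i>\kappa$ and $w_j<-\kappa$. It follows that $Aw_i-Aw_j=g_i-g_j\le2\beta\omega\le Ab$, and Lemma 2.1 applies. □

**Remark 2.3 (Relation to invariant sets).** *Convex invariant sets for elliptic systems go back to Weinberger [21]. The use of a norm adapted to the faces of a polyhedron is familiar from the Skorokhod problem, cf. Dupuis and Ishii [7].*

We now put $\varpi:=32n^2\omega$ and $u^\circ:=\frac1n\mathbf 1$, and approximate (P) by
$$\min\Big\{J(u)+\frac1\gamma\sum_{i=1}^n\int\varpi e^{-\gamma u_i}\ \text{ over } u\in\mathbb V\ \Big|\ \mathbf 1^\top u=1\Big\}.\tag{P$_\gamma$}$$
Exponential penalties are classical in finite dimensions [6]. The objective is strongly convex, lower semicontinuous, and finite at $u^\circ$, so there is a unique solution $u^\gamma$. Since $\varpi e^{-\gamma u_i^\gamma}\in L^1$, we may differentiate in bounded directions and obtain the first-order system
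$$A(u^\gamma-u^\circ)=P(f+\lambda^\gamma),\qquad\lambda_i^\gamma:=\varpi e^{-\gamma u_i^\gamma}.\tag{2}$$
Let $\bar u$ be the solution of (P), and set
$$\Lambda(\gamma):=\log(64n^2M\gamma),\qquad W:=\int\varpi\le32n^2M|X|.$$

**Theorem 2.4.** *Assume (1) and let $\gamma\ge n$. Then:*

1. *$u_i^\gamma\ge1/(2\gamma)$ for all $i$. In particular, $u^\gamma\in\mathcal G$.*
2. *If $\gamma=n$, then $\gamma\|u^\gamma-u^\circ\|_\infty\le1/(8n)$.*
3. *For every $\eta>0$, $\ \gamma\|u^{(1+\eta)\gamma}-u^\gamma\|_\infty\le(n+1)\eta\Lambda(\gamma)$.*
4. *$\gamma\|u^\gamma-\bar u\|_\infty\le6n\Lambda(\gamma)$.*

*Proof.* For 1., we apply Lemma 2.1 with $q(z)=\max_j(-z_j)$ and $b=-1/(2\gamma)$. Suppose that $u_j^\gamma<1/(2\gamma)$ is a smallest component at some point. Then $\lambda_j^\gamma$ is a largest multiplier. Since some component of $u^\gamma$ is at least $1/n\ge1/\gamma$,
$$(P\lambda^\gamma)_j=\frac1n\sum_i(\lambda_j^\gamma-\lambda_i^\gamma)\ge\frac\varpi n\big(e^{-1/2}-e^{-1}\big)\ge2\omega\ge|(Pf)_j|.$$
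By (2), $-Au_j^\gamma\le-1/n\le Ab$, as required.

For 2., the function $w=u^\gamma-u^\circ$ solves $Aw=Pg$ with $g_i=f_i+\varpi e^{-1}(e^{-nw_i}-1)$. Let $\kappa=1/(8n^3)$. Where $|w_i|>\kappa$, the second term of $g_i$ has the sign of $-w_i$ and modulus at least $0.9\,n\kappa\varpi/e\ge\omega$. Lemma 2.2 with $\beta=0$ gives $\|w\|_\infty\le1/(8n^2)$.

For 3., write $u=u^\gamma$, $u'=u^{(1+\eta)\gamma}$, $\Lambda=\Lambda(\gamma)\ge1$, and $\kappa=\eta\Lambda/\gamma$. Then $w=u'-u$ solves $Aw=Pg$ with
$$g_i=\varpi\big(e^{-(1+\eta)\gamma u_i'}-e^{-\gamma u_i}\big).$$
If $w_i>\kappa$, then $u_i'>u_i\ge0$ and $g_i\le0$. Now let $w_i<-\kappa$ and $s:=\gamma u_i'$. If $s\le\Lambda$, then $(1+\eta)s\le\gamma u_i$ and $g_i\ge0$. If $s>\Lambda$, then
$$g_i\ge\varpi\big(e^{-(1+\eta)s}-e^{-s}\big)\ge-\varpi\eta se^{-s}\ge-\varpi\eta\Lambda e^{-\Lambda}.$$
Lemma 2.2 applies with $\beta=32n^2\eta\Lambda e^{-\Lambda}$. As $2\beta M=\eta\Lambda/\gamma$, this proves 3.

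Finally, by 1. we may test (2) with $v-u^\gamma$ for any $v\in\mathcal G$. This gives
$$J(v)=J(u^\gamma)+\int\lambda^\gamma\cdot(v-u^\gamma)+\tfrac12\|v-u^\gamma\|^2,\qquad\int\lambda^\gamma\cdot u^\gamma\le\frac{nW}{e\gamma},\tag{3}$$
where the inequality uses $se^{-s}\le1/e$. Taking $v=\bar u$ and using $J(\bar u)\le J(u^\gamma)$, we see that $u^\gamma\to\bar u$ in $\mathbb V$ as $\gamma\to\infty$. Summing 3. with $\eta=1$ over the parameters $2^j\gamma$ yields
$$\gamma\|u^\gamma-\bar u\|_\infty\le(n+1)\sum_{j\ge0}2^{-j}(\Lambda+j\log2)\le6n\Lambda.\qquad\square$$

## 3 Solving the First-Order System

Given $u\in\mathcal G$ and $\gamma$, put $\lambda_i:=\varpi e^{-\gamma u_i}$ and $D:=\gamma\operatorname{diag}(\lambda)$. The Newton step for (2) determines $u^+$ from
$$A(u^+-u^\circ)+PD(u^+-u)=P(f+\lambda),\qquad\mathbf 1^\top u^+=1.\tag{4}$$
By the Lax-Milgram lemma, (4) has a unique weak solution with $u^+-u$ in the Hilbert space $\{w\in\mathbb V\mid\mathbf 1^\top w=0,\ \int\omega|w|^2<\infty\}$. For $n=2$ it amounts to one scalar solve, with coefficient $c=\gamma(\lambda_1+\lambda_2)/2$.

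An exponential is close to its Taylor polynomial on maximum norm balls. This is the basis of the box-constrained Newton method for matrix scaling in [5]. In our situation, Lemma 2.2 shows that the unconstrained step stays in such a ball.

**Proposition 3.1.** *Assume (1). Let $\gamma\ge n$, $u\in\mathcal G$, and $\gamma\|u-u^\gamma\|_\infty\le1/(4n)$. Then*
$$\gamma\|u^+-u^\gamma\|_\infty\le\frac1{16n},\qquad u^+\in\mathcal G,\qquad J(u^+)-J(\bar u)\le\frac{nW}\gamma.$$

*Proof.* Let $E=u-u^\gamma$ and $E^+=u^+-u^\gamma$. Subtracting (2) from (4) gives $AE^+=Pg$, where
$$g_i=-\gamma\lambda_i(E_i^+-y_i)\in L^1,\qquad y_i:=\gamma^{-1}\big(1+\gamma E_i-e^{\gamma E_i}\big).$$
We have $|y_i|\le\gamma\|E\|_\infty^2\le\kappa:=1/(16n^2\gamma)$. Lemma 2.2 with $\beta=0$ proves the first assertion, and Theorem 2.4.1 then gives the second.

Since $E^+$ is bounded, we may use it as a test function. With $\lambda_i\le\varpi$ we find
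$$\|E^+\|^2=\sum_i\int\gamma\lambda_i\big(y_iE_i^+-(E_i^+)^2\big)\le\tfrac14n\gamma W\kappa^2\le W/\gamma.$$
Using (3) for $v=u^+$ and $v=\bar u$, together with $\lambda^\gamma\cdot\bar u\ge0$, we conclude that
$$J(u^+)-J(\bar u)\le\int\lambda^\gamma\cdot(u^\gamma+E^+)+\tfrac12\|E^+\|^2\le\Big(\frac ne+\frac1{16}+\frac12\Big)\frac W\gamma\le\frac{nW}\gamma.\qquad\square$$

## 4 Path-Following Scheme

### 4.1 An Explicit Update

Theorem 2.4.3 tells us how far $\gamma$ may be increased without leaving the neighborhood in Proposition 3.1. This leads to the following method.

> **Algorithm 4.1** Feasible path-following for (P)
>
> **Input:** $f$, $\omega$, and $M$ as in (1). Set $\gamma_0\leftarrow n$ and $u_0\leftarrow u^\circ$.
>
> **for** $k=0,1,\dots$
> 1. Set $\eta_k\leftarrow1/(16n^2\Lambda(\gamma_k))$ and $\gamma_{k+1}\leftarrow(1+\eta_k)\gamma_k$.
> 2. Solve (4) with $u=u_k$ and $\gamma=\gamma_{k+1}$, and set $u_{k+1}\leftarrow u^+$.

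**Theorem 4.1.** *Assume (1). All iterates of Algorithm 4.1 belong to $\mathcal G$, and for $k\ge1$,*
$$\|u_k-\bar u\|_\infty\le\frac{7n\Lambda(\gamma_k)}{\gamma_k},\qquad\tfrac12\|u_k-\bar u\|^2\le J(u_k)-J(\bar u)\le\frac{32n^3M|X|}{\gamma_k},\qquad\gamma_k\ge\frac{e^{\sqrt k/(4n)}}{64n^2M}.$$
*In particular, for $\varepsilon\in(0,\frac12]$ one has $\|u_k-\bar u\|_\infty\le\varepsilon$ and $J(u_k)-J(\bar u)\le\varepsilon|X|$ after at most $Cn^2\log^2(nM/\varepsilon)$ Newton steps, where $C$ is an absolute constant.*

*Proof.* We claim that $u_k\in\mathcal G$ and $\gamma_k\|u_k-u^{\gamma_k}\|_\infty\le1/(8n)$. For $k=0$ this is Theorem 2.4.2. If the claim holds for $k$, then by Theorem 2.4.3,
$$\gamma_{k+1}\|u_k-u^{\gamma_{k+1}}\|_\infty\le(1+\eta_k)\Big(\frac1{8n}+\frac{n+1}{16n^2}\Big)\le\frac{65}{64}\cdot\frac7{32n}\le\frac1{4n}.$$
Proposition 3.1 gives the claim for $k+1$, along with the upper bound for $J(u_{k+1})-J(\bar u)$. The lower bound is strong convexity, and the maximum norm estimate follows from Theorem 2.4.4. Finally,
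$$\Lambda(\gamma_{k+1})^2-\Lambda(\gamma_k)^2\ge2\Lambda(\gamma_k)\log(1+\eta_k)\ge\frac1{16n^2},$$
so that $\Lambda(\gamma_k)\ge\sqrt k/(4n)$. □

### 4.2 Comparison with Moreau-Yosida Path-Following

If inner and outer iterations are numbered consecutively, Algorithm 3.1 of [1] reads
$$u_0=u^\circ,\qquad A(u_k-\varphi)+\gamma_kI_{\{u_{k-1}<0\}}u_k+\gamma_k\mathbf 1(\mathbf 1^\top u_k-1)=0,\tag{5}$$
where the characteristic function acts componentwise. The update rule and the stopping criteria only determine the sequence $\gamma_k>0$. The next result shows that no choice of this sequence gives a bound like that of Theorem 4.1.

**Theorem 4.2.** *Let $\Omega=(0,1)$, $n=2$, and $0<\varepsilon\le2^{-9}$. There is a $\varphi$ with $\|A\varphi\|_\infty\le3$ such that, for every sequence $\gamma_k>0$, the iterates (5) satisfy*
$$\|u_k-\bar u\|_{L^2}>\varepsilon\qquad\text{whenever}\quad1\le k\le\frac1{71\sqrt\varepsilon\,\log(1/\varepsilon)}.$$

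*Proof.* Let $\rho=\sqrt{8\varepsilon}\le1/8$, $\eta=\rho^2/16$, and $A\varphi=(f_0,1-f_0)$, where
$$f_0=-2\ \text{ on }(0,\rho),\qquad f_0=1\ \text{ on }(\rho,2\rho),\qquad f_0=-\eta\ \text{ on }(2\rho,1).$$

We first bound the solution $\bar u=(a,1-a)$ from below. The function $a$ minimizes $\frac12\|a\|^2-\int f_0a$ subject to $0\le a\le1$. Since $f_0\le1$, the upper constraint is redundant, and so $Aa\ge f_0$. We compare $a$ on $(\rho,1)$ with the solution of $Az=f_0$, $z(\rho)=z'(1)=0$. The Green function of this problem gives
$$a(x)\ge\int_\rho^{2\rho}\frac{\sinh(y-\rho)\cosh(1-x)}{\cosh(1-\rho)}\,dy-\eta\ge\frac{\rho^2}{2\cosh1}-\eta\ge\frac{\rho^2}4\qquad(x\ge2\rho).\tag{6}$$

Next, write $u_k=(v_k,1-w_k)$. As long as $w_{k-1}\le1$, the pair $(v,w)=(v_k,w_k)$ solves
$$Av+\gamma\chi v+\gamma(v-w)=f_0,\qquad Aw+\gamma(w-v)=f_0,\tag{7}$$
with $\gamma=\gamma_k$ and $\chi=I_{\{v_{k-1}<0\}}$. Testing with positive parts shows that (7) obeys the comparison principle, also on subintervals. As $(1,1)$ is a supersolution, we have $v_k,w_k\le1$, and (7) holds for all $k$.

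The Neumann Green function of $-\partial_x^2+\nu^2$ is
$$G_\nu(x,y)=\frac{\cosh(\nu\min(x,y))\cosh(\nu(1-\max(x,y)))}{\nu\sinh\nu},$$
and it satisfies $G_\nu(x,y+\rho)\le e^{\nu\rho}G_\nu(x,y)$. Consequently,
$$(-\partial_x^2+\nu^2)^{-1}f_0<0\ \text{ on }[0,1]\qquad\text{if }\ \nu\rho\le\log2.\tag{8}$$
In the first step $\chi=0$, and therefore $v_1=w_1=A^{-1}f_0<0$. For $\chi\equiv1$, the coupling matrix in (7) is $\gamma\begin{pmatrix}2&-1\\-1&1\end{pmatrix}$. Its eigenvectors are $(1,g_\pm)$ with $g_\pm=(1\pm\sqrt5)/2$, and its eigenvalues are $\gamma(2-g_\pm)$. Put $\nu_\pm^2=1+\gamma(2-g_\pm)$. For $k\ge2$ we distinguish two cases.

Suppose that $\gamma\le1/(9\rho^2)$. Then $\nu_\pm\rho\le\log2$. Since $(1,1)$ is a convex combination of the two eigenvectors, (8) shows that the solution $(\tilde v,\tilde w)$ of (7) with $\chi\equiv1$ has $\tilde v<0$. It is therefore a supersolution for every characteristic function $\chi$, and $v_k<0$ on all of $(0,1)$.

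Suppose that $\gamma>1/(9\rho^2)$, and let $v_{k-1}<0$ on $(\xi,1)$ with $2\rho\le\xi<1$. Then $\nu:=\nu_+\ge1/(5\rho)$. With
$$Z(x)=2\,\frac{\cosh(\nu(1-x))}{\cosh(\nu(1-\xi))}-\frac\eta{2\nu^2},$$
the pair $(Z,g_+Z)$ is a supersolution of (7) on $(\xi,1)$, and both components are at least $1$ at $\xi$. Thus $v_k(x)\le4e^{-\nu(x-\xi)}-\eta/(2\nu^2)$, which is negative for $x-\xi>\nu^{-1}\log(8\nu^2/\eta)$. The last expression is decreasing for $\nu\ge1/(5\rho)$, and hence is at most $25\rho\log(1/\rho)$.

By induction, $v_k<0$ on $(2\rho+25k\rho\log(1/\rho),1)$. For the stated range of $k$ this interval contains $(3/4,1)$, and (6) gives $\|u_k-\bar u\|_{L^2}>\rho^2/8=\varepsilon$. □

**Remark 4.3 (Scope of the lower bound).** *The load in Theorem 4.2 depends on $\varepsilon$. The result concerns the worst case over a class of data on which Theorem 4.1 is uniform. It does not conflict with local superlinear convergence or with the experiments in [1].*

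## 5 General Convex Integrands

We now turn to (Q), in either setting and for any $n\ge1$. We assume that $\Phi(x,z)$ is measurable in $x$, convex and $L$-Lipschitz in $z\in\mathbb R^n$, and that $\Phi(\cdot,0)\in L^1$. In this section $\bar u$ denotes the unique solution of (Q). We call $u$ an *$\varepsilon$-solution* if
$$\mathcal J(u)-\mathcal J(\bar u)\le\varepsilon L^2|X|.$$
This implies $\|u-\bar u\|^2\le2\varepsilon L^2|X|$.

After replacing $u$ by $u/L$ we may assume that $L=1$. Let $\Pi$ be the pointwise projection onto $[-1,1]^n$. It increases neither $|\nabla u|$ nor $\frac12|u|^2+\Phi(x,u)$, as one sees by truncating one coordinate at a time. Hence,
$$\mathcal J(\Pi u)\le\mathcal J(u),\qquad\|\bar u\|_\infty\le1,\qquad\mathcal J(0)-\mathcal J(\bar u)\le|X|/2,\tag{9}$$
where the last bound follows from $\frac12|z|^2-|z|\ge-\frac12$.

We also use the energy density $0\le\mathcal E(v)\in L^1(X)$ of $v\in\mathbb V$, defined by
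$$\int r\,\mathcal E(v)=\int\hat r\,|\nabla v|^2+\int r|v|^2\qquad\text{for all bounded } r.$$

### 5.1 A Decomposition of the Target Space

For $\alpha=(j,i,s)\in\mathbb Z\times\{1,\dots,n\}\times\{\pm1\}$, let
$$\rho_\alpha:=2^{-j},\qquad F_\alpha:=\{z\in\mathbb R^n\mid sz_i=\rho_\alpha,\ |z|_\infty\le4\rho_\alpha\}.$$
Thus $F_\alpha$ is an enlarged face of a dyadic cube. We construct a partition of unity adapted to these faces by setting
$$\sigma_\alpha(z):=\big(\min\{sz_i-\rho_\alpha,\ 4\rho_\alpha-|z|_\infty\}\big)_+,\qquad\vartheta_\alpha(z):=\sigma_\alpha(z)\Big(\sum_\beta\sigma_\beta(z)^2\Big)^{-1/2},\qquad\vartheta_\alpha(0):=0.$$
If $\sigma_\alpha(z)>0$, then $\rho_\alpha<sz_i\le|z|_\infty<4\rho_\alpha$. At most $2n$ of the $\sigma_\alpha(z)$ are therefore nonzero. For $z\ne0$ one of them is at least $|z|_\infty/3$: choose $\alpha$ with $sz_i=|z|_\infty\in[\frac32\rho_\alpha,3\rho_\alpha)$. In particular, $\sum_\alpha\vartheta_\alpha(z)^2=1$ for $z\neq0$. Finally, define
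$$r_\alpha(z):=\vartheta_\alpha(z)^2\,\frac{sz_i}{4\rho_\alpha},\qquad y_\alpha(z):=\vartheta_\alpha(z)^2\,\frac z4.$$
Then $\vartheta_\alpha^2/4\le r_\alpha\le\vartheta_\alpha^2\le1$. Where $r_\alpha(z)>0$, we have
$$\frac{y_\alpha(z)}{r_\alpha(z)}=\frac{\rho_\alpha}{sz_i}\,z\in F_\alpha,\qquad0<\frac{\rho_\alpha}{sz_i}<1.\tag{10}$$

The next lemma says that this decomposition is stable in $\mathbb V$. We use the convention $0/0=0$.

**Lemma 5.1.** *Let $\delta\in\mathbb V$, and for finitely many $\alpha$ let $v_\alpha\in\mathbb V$ have values in $F_\alpha$. Write $r_\alpha$ and $y_\alpha$ for the compositions with $\delta$. These are bounded and belong to $V$ and $\mathbb V$, respectively. With*
$$H_\alpha:=\nabla y_\alpha-\hat v_\alpha\nabla r_\alpha,\qquad D_\alpha:=\int\frac{|H_\alpha|^2}{\hat r_\alpha}+\int\frac{|y_\alpha|^2}{r_\alpha},$$
*it holds that*
$$\sum_\alpha\big(D_\alpha+16n\rho_\alpha^2\|r_\alpha\|^2\big)\le2^{16}n^3\|\delta\|^2.$$

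*Proof.* Each $\sigma_\alpha$ is $1$-Lipschitz for $|\cdot|_\infty$, and at most $4n$ of them are nonzero at one of two given points $z,z'$. The inequality $\big|\xi/|\xi|-\xi'/|\xi'|\big|\le2|\xi-\xi'|/|\xi|$ in $\ell^2$ therefore gives
$$|\vartheta_\alpha(z)-\vartheta_\alpha(z')|\le12\sqrt n\,|z-z'|_\infty/|z|_\infty\qquad(z\ne0).$$
For $z'=0$ this bound is trivial. Let $\ell$ be a linear map with $|\ell(z)|\le b|z|_\infty$ for all $z$, and abbreviate $\vartheta=\vartheta_\alpha(z)$ and $\vartheta'=\vartheta_\alpha(z')$. We claim that
$$|\vartheta^2\ell(z)-\vartheta'^2\ell(z')|\le25\sqrt n\,b\,\max(\vartheta,\vartheta')\,|z-z'|.\tag{11}$$
By symmetry we may assume that $\vartheta\ge\vartheta'$ and $\vartheta>0$. The left side is then at most $2\vartheta|\vartheta-\vartheta'|\,b|z|_\infty+\vartheta b|z-z'|_\infty$, which proves (11). In particular, $r_\alpha$ and $y_\alpha$ are Lipschitz on $\mathbb R^n$. They are clearly bounded, so the first assertion follows.

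For $p\in F_\alpha$ we have $y_\alpha-pr_\alpha=\vartheta_\alpha^2\ell$ with $\ell(z)=\frac14(z-sz_ip/\rho_\alpha)$ and $b=5\sqrt n/4$. Likewise, $4\sqrt n\rho_\alpha r_\alpha=\vartheta_\alpha^2\ell$ with $\ell(z)=\sqrt n\,sz_i$ and $b=\sqrt n$. In (D), we apply (11) to the values of $\delta$ at the ends of an edge, with $p=\hat v_\alpha$. Since $\max(\vartheta,\vartheta')^2\le\min(1,8\hat r_\alpha)$, this yields
$$|H_\alpha|^2\le7813\,n^2\,\hat r_\alpha|\nabla\delta|^2,\qquad16n\rho_\alpha^2|\nabla r_\alpha|^2\le625\,n^2\,I_{\{\hat r_\alpha>0\}}|\nabla\delta|^2.$$
In (C), the same inequalities follow at a.e. $x$ by fixing $p=v_\alpha(x)$ and passing to the limit in (11) along coordinate lines on which $\delta$ is absolutely continuous.

At most $4n$ of the $\hat r_\alpha$ are positive at any point or edge. The gradient terms thus sum to at most $33752\,n^3\int|\nabla\delta|^2$. For the remaining terms,
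$$\sum_\alpha\Big(\frac{|y_\alpha|^2}{r_\alpha}+16n\rho_\alpha^2r_\alpha^2\Big)\le\Big(\frac14+n\Big)|\delta|^2\sum_\alpha\vartheta_\alpha(\delta)^2\le\Big(\frac14+n\Big)|\delta|^2.\qquad\square$$

### 5.2 A Correction Step

Fix an integer $m\ge1$ and put
$$\tau:=2^{-m},\qquad t:=2^{-19}n^{-3},\qquad\mathcal I:=\{(j,i,s)\mid0\le j\le2m\},\qquad N:=\#\mathcal I=2n(2m+1).$$
Let the current iterate $u\in\mathbb V$ satisfy
$$\|u\|_\infty\le1,\qquad\|Au\|_\infty\le2/\tau.\tag{12}$$
Define $\Psi(x,z):=\Phi(x,u(x)+z)-\Phi(x,u(x))+Au(x)\cdot z$. This integrand is convex, vanishes at $z=0$, and is Lipschitz with constant $L':=3\sqrt n/\tau$. Suppressing the argument $x$, we have
$$R(\delta):=\mathcal J(u+\delta)-\mathcal J(u)=\tfrac12\|\delta\|^2+\int\Psi(\delta).$$

For each $\alpha\in\mathcal I$ we consider two auxiliary problems. The first determines a direction and has only $n-1$ free components:
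$$\min\Big\{t\|v\|^2+\int\Psi(v)\ \text{ over } v\in\mathbb V\ \Big|\ v\in F_\alpha\text{ a.e.}\Big\}.\tag{F$_\alpha$}$$
Given an approximate solution $v_\alpha$, the second determines an amplitude:
$$\min\Big\{B_\alpha(a):=16nt\rho_\alpha^2\|a\|^2+\int a\,g_\alpha\ \text{ over } a\in V\ \Big|\ 0\le a\le1\Big\},\qquad g_\alpha:=\Psi(v_\alpha)+t\,\mathcal E(v_\alpha).\tag{A$_\alpha$}$$

The direction $v_\alpha$ is forced to have size $\rho_\alpha$ everywhere, so it may be very poor on most of $X$. However, its global minimality implies a localized inequality of Caccioppoli type, (13) below, on the set where the error $\bar u-u$ points through $F_\alpha$ and has size comparable to $\rho_\alpha$. Problem (A$_\alpha$) profits from this inequality without knowing that set.

**Proposition 5.2.** *Let $L=1$ and let $u$ satisfy (12). For each $\alpha\in\mathcal I$, let $v_\alpha$ and $a_\alpha$ be feasible for (F$_\alpha$) and (A$_\alpha$), respectively, and optimal up to $\tau|X|$. Then $\tilde u:=u+\frac tN\sum_{\alpha\in\mathcal I}a_\alpha v_\alpha$ satisfies*
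$$\mathcal J(\tilde u)-\mathcal J(\bar u)\le\Big(1-\frac t{4N}\Big)\big(\mathcal J(u)-\mathcal J(\bar u)\big)+3t\tau|X|.$$

*Proof.* Let $\delta=\bar u-u$, so that $\|\delta\|_\infty\le2$, and use the notation of Lemma 5.1. We fix $\alpha$ and omit the index. By (10), the function $\tilde v:=(1-r)v+y$ has values in $F_\alpha$. Convexity, (10), and $\Psi(0)=0$ give
$$\Psi(\tilde v)\le(1-r)\Psi(v)+r\Psi(y/r)\le(1-r)\Psi(v)+\tfrac14\vartheta(\delta)^2\Psi(\delta).$$
By the product rule, $\nabla\tilde v=(1-\hat r)\nabla v+H$. Convexity of the square yields
$$|\nabla\tilde v|^2\le(1-\hat r)|\nabla v|^2+|H|^2/\hat r,\qquad|\tilde v|^2\le(1-r)|v|^2+|y|^2/r.$$
Hence, $\|\tilde v\|^2\le\|v\|^2-\int r\,\mathcal E(v)+D$. Comparing $v$ with $\tilde v$ in (F$_\alpha$), we obtain
$$\int r_\alpha g_\alpha\le\frac14\int\vartheta_\alpha(\delta)^2\Psi(\delta)+tD_\alpha+\tau|X|.\tag{13}$$

The function $r_\alpha$ is feasible for (A$_\alpha$), so $B_\alpha(a_\alpha)\le B_\alpha(r_\alpha)+\tau|X|$. Moreover, $\sum_{\alpha\in\mathcal I}\vartheta_\alpha(\delta)^2=1$ where $|\delta|_\infty\ge2\tau^2$. Elsewhere this sum lies in $[0,1]$ and $|\Psi(\delta)|\le2\sqrt nL'\tau^2=6n\tau$. Summing (13) and using Lemma 5.1 with $2^{16}n^3t=1/8$, we find
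$$\sum_{\alpha\in\mathcal I}B_\alpha(a_\alpha)\le\frac14\int\Psi(\delta)+\frac18\|\delta\|^2+3N\tau|X|=\frac14R(\delta)+3N\tau|X|.\tag{14}$$

It remains to convert (14) into descent. Since $0\le a\le1$ and $|v|^2\le16n\rho^2$, the product rule gives
$$\|av\|^2\le2\int a\,\mathcal E(v)+32n\rho^2\|a\|^2.$$
Furthermore, $\Psi(tav)\le ta\Psi(v)$. Thus $R(ta_\alpha v_\alpha)\le tB_\alpha(a_\alpha)$. By convexity of $R$ and (14),
$$R(\tilde u-u)\le\frac tN\sum_{\alpha\in\mathcal I}B_\alpha(a_\alpha)\le\frac t{4N}R(\delta)+3t\tau|X|.$$
As $R(\delta)=\mathcal J(\bar u)-\mathcal J(u)$, this is the assertion. □

### 5.3 The Recursive Method

In order to restore (12) after a correction, we use the resolvent $S_\tau:=(I+\tau A)^{-1}$. It costs one scalar solve per component.

**Lemma 5.3.** *Let $\Phi$ be $L$-Lipschitz, $\tau>0$, and $u\in\mathbb V$ with $\|u\|_\infty\le b$. Then*
$$\|S_\tau u\|_\infty\le b,\qquad\|AS_\tau u\|_\infty\le2b/\tau,\qquad\mathcal J(S_\tau u)\le\mathcal J(u)+\tfrac12\tau L^2|X|.$$

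*Proof.* The function $w=S_\tau u$ is the unique minimizer of $\frac12\|w\|^2+\frac1{2\tau}\int|w-u|^2$. Truncation gives the first bound, and $Aw=(u-w)/\tau$ gives the second. For the third, compare $w$ with $u$ in this functional and use $L|w-u|\le\frac1{2\tau}|w-u|^2+\frac12\tau L^2$. □

To write (F$_\alpha$) in the form (Q), we identify $z\in\mathbb R^n$ with $(z_i,z')$, let $Z_\alpha:=[-4\rho_\alpha,4\rho_\alpha]^{n-1}$, and define
$$\Phi_\alpha(x,z'):=\frac1{2t}\Big(\Psi\big(x,(s\rho_\alpha,z')\big)+L'\operatorname{dist}(z',Z_\alpha)\Big).$$
This integrand on $\mathbb R^{n-1}$ is convex and Lipschitz with constant $L'/t$.

> **Algorithm 5.1** Reduction of (Q) to two-phase projections
>
> **Input:** $n$, an integrand $\Phi$ scaled to $L=1$, and $\varepsilon\in(0,\frac12]$.
>
> Choose the least $m\ge1$ with $8N\tau\le t\varepsilon$. Set $\varepsilon'\leftarrow t\tau^3/(27n)$ and $u\leftarrow0$.
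>
> **repeat** $\lceil(4N/t)\log(1/\varepsilon)\rceil$ times
> 1. For each $\alpha\in\mathcal I$, compute recursively an $\varepsilon'$-solution for $\Phi_\alpha$, project it pointwise onto $Z_\alpha$, and apply $S_{\varepsilon'}$. Call the result $v'$ and set $v_\alpha\leftarrow(s\rho_\alpha,v')$. If $n=1$, simply set $v_\alpha\leftarrow s\rho_\alpha$.
> 2. For each $\alpha\in\mathcal I$, compute $a_\alpha$ by solving (A$_\alpha$) up to $\tau|X|$ with Algorithm 4.1 for two phases.
> 3. Set $u\leftarrow S_\tau\Pi\big(u+\frac tN\sum_\alpha a_\alpha v_\alpha\big)$.

Apart from scalar solves, the method uses only *local operations*. These are the evaluation of $\Phi(x,w(x))$ or of elementary functions for known $w$, and the formation of $\mathcal E(v)$. The function $Au$ is known from the last application of $S_\tau$.

**Theorem 5.4.** *For every $n\ge1$ there is a constant $C_n$, depending on $n$ only, with the following property. In either setting, for every convex $L$-Lipschitz integrand as above and every $\varepsilon\in(0,\frac12]$, Algorithm 5.1 returns an $\varepsilon$-solution of (Q) after at most*
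$$C_n\log^{3n+2}(1/\varepsilon)$$
*scalar solves and local operations.*

*Proof.* We argue by induction on $n$, and we let $C_n$ change from line to line. By Lemma 5.3, every iterate satisfies (12).

We first check Step 1, which is exact for $n=1$. For $n\ge2$, let $\mathcal J_\alpha$ be the objective of (Q) with integrand $\Phi_\alpha$. On functions with values in $Z_\alpha$, the objective of (F$_\alpha$) equals $2t\mathcal J_\alpha$ plus a constant. Projection onto $Z_\alpha$ does not increase $\mathcal J_\alpha$, because $0\in Z_\alpha$ and $\Psi$ is $L'$-Lipschitz. By the induction hypothesis and Lemma 5.3, $v_\alpha$ is therefore feasible for (F$_\alpha$) and optimal up to
$$2t\cdot\tfrac32\varepsilon'(L'/t)^2|X|=\tau|X|.$$
In all cases, $\|v_\alpha\|_\infty\le4$ and $\|Av_\alpha\|_\infty\le8/\varepsilon'$.

Next, we check that Theorem 4.1 applies in Step 2, although $\mathcal E(v_\alpha)$ need not be bounded. Let $v=v_\alpha$ and $\zeta\in V\cap L^\infty$. The product rule gives $(v,\zeta v)=\int\zeta\,\mathcal E(v)+\frac12\int\nabla|v|^2\cdot\nabla\zeta$, that is,
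$$\mathcal E(v)=Ah_v,\qquad h_v:=A^{-1}\big(v\cdot Av+\tfrac12|v|^2\big)-\tfrac12|v|^2\in V.$$
The scalar case of Lemma 2.1 shows that $0\le h_v\le40n/\varepsilon'$. Put
$$c:=16nt\rho_\alpha^2\in[16nt\tau^4,1],\qquad\psi:=-\frac{A^{-1}\Psi(v)+th_v}{2c}\in V.$$
Then $A\psi=-g_\alpha/(2c)$, and hence $B_\alpha(a)=c\|a-\psi\|^2-c\|\psi\|^2$. Up to the factor $c\le1$ and an additive constant, (A$_\alpha$) is thus problem (P) for the two phases $(a,1-a)$, with $\varphi=(\psi,1-\psi)$. Since $|\Psi(v)|\le4\sqrt nL'$, assumption (1) holds with
$$\omega=1+\frac{4\sqrt nL'+t\,\mathcal E(v)}{2c},\qquad M=1+\frac{4\sqrt nL'+40nt/\varepsilon'}{2c}\le C_n\tau^{-7}.$$
By Theorem 4.1, a feasible $a_\alpha$ of the required accuracy is obtained with at most $C_nm^2$ scalar solves. Algorithm 4.1 uses only $A\varphi$, $\omega$, and $M$, so $\psi$ and $h_v$ need not be computed.

Now let $G_k$ denote $\mathcal J(u)-\mathcal J(\bar u)$ after $k$ passes. Proposition 5.2, (9), and Lemma 5.3 give
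$$G_{k+1}\le\Big(1-\frac t{4N}\Big)G_k+\tau|X|,\qquad G_0\le\frac{|X|}2.$$
It follows that $G_k\le\big(\frac12e^{-tk/(4N)}+4N\tau/t\big)|X|$, which is at most $\varepsilon|X|$ at termination.

Finally, let $\mathcal N_n(\varepsilon)$ be the number of solves and local operations, with $\mathcal N_0=0$. An evaluation of $\Phi_\alpha$ costs at most $C_n$ local operations for $\Phi$. The quantities $m$, $N$, and $\log(1/\varepsilon')$ are all bounded by $C_n\log(1/\varepsilon)$. There are at most $C_n\log^2(1/\varepsilon)$ passes, each with $N$ pairs of auxiliary problems. Therefore,
$$\mathcal N_n(\varepsilon)\le C_n\log^3(1/\varepsilon)\,\big(\mathcal N_{n-1}(\varepsilon')+\log^2(1/\varepsilon)\big),$$
and the asserted bound follows by induction. □

**Remark 5.5 (Relation to other correction schemes).** *Gaining a fixed fraction of the energy gap from a residual problem is the iterative refinement principle of [2], which is also used in [4]. Stable decompositions of a feasible correction are the basis of Tai's analysis [19]. Forming a proposal and then choosing where to accept it resembles the fusion moves of [15]. The additional ingredient here is (13), which shows that proposals computed in one dimension less always suffice.*

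## 6 Applications

### 6.1 Projection onto Arbitrary Convex Sets

The simplex in (P) may be replaced by any closed convex set, for instance a ball or the positive semidefinite matrices of trace one. After a translation, the set contains the origin.

**Corollary 6.1.** *Let $K\subset\mathbb R^n$ be closed and convex with $0\in K$, let $|A\varphi|\le F$ a.e., and let $\bar u$ be the projection of $\varphi$ onto $\{u\in\mathbb V\mid u\in K\text{ a.e.}\}$. For $\varepsilon\in(0,\frac12]$, a function $u$ with values in $K$ and*
$$\tfrac12\|u-\bar u\|^2\le J(u)-J(\bar u)\le\varepsilon F^2|X|$$
*is obtained with at most $C_n\log^{3n+2}(1/\varepsilon)$ scalar solves, local operations, and pointwise projections onto $K$. The constant does not depend on $K$.*

*Proof.* Apply Theorem 5.4 with accuracy $\varepsilon/4$ to $\Phi(x,z)=-f(x)\cdot z+F\operatorname{dist}(z,K)$, for which $L=2F$. Pointwise projection of the result onto $K$ does not increase $\mathcal J$, and on feasible functions $\mathcal J-J$ is constant. □

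### 6.2 Strongly Monotone Variational Inequalities

Theorem 5.4 provides proximal maps in the $H^1$-metric, so the structure of the Laplacian is not needed in the problem itself. Let $T:\mathbb V\to\mathbb V^*$ satisfy
$$\langle Tu-Tv,u-v\rangle\ge\|u-v\|^2,\qquad\|Tu-Tv\|_{\mathbb V^*}\le\kappa\|u-v\|.$$
After scaling, this includes coupled, nonsymmetric, and quasilinear systems that are strongly monotone and Lipschitz on $\mathbb V$. Let $\Phi:X\times\mathbb R^n\to[0,\infty]$ be a normal convex integrand, and let $u_0\in\mathbb V$ be given with $\Phi(\cdot,u_0)\in L^1$. We seek $\bar u\in\mathbb V$ with
$$T\bar u+\lambda=0,\qquad\lambda(x)\in\partial\Phi(x,\bar u(x))\ \text{ a.e.}\tag{15}$$
The integrand is accessed through its envelopes $\Phi_L(x,z):=\inf_y\{\Phi(x,y)+L|z-y|\}$. For a constraint $u(x)\in K(x)$, this is $L\operatorname{dist}(z,K(x))$.

Let $q\in[2,\infty)$ and $S$ be such that $\|v\|_{L^q}\le S\|v\|$ on $\mathbb V$, and let $q'$ be the conjugate exponent. The choice $q=2$, $S=1$ is always possible. In (C) some $q>2$ is admissible, so that the next theorem covers $L^2$-multipliers.

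**Theorem 6.2.** *Suppose that (15) has a solution with $\lambda\in L^p$ for some $p\in(q',\infty)$. Let $B\ge2$ be a known upper bound for $\kappa$, $S$, $|X|$, $\|\lambda\|_{L^p}$, and $\|u_0-\bar u\|$. For $\varepsilon\in(0,\frac12]$, a function $u$, not necessarily feasible, with $\|u-\bar u\|\le\varepsilon$ is obtained with at most $C\kappa^2\log(B/\varepsilon)$ evaluations of $T$ and*
$$C\kappa^2\log^{3n+3}(B/\varepsilon)$$
*scalar solves and local operations. Here $C$ depends only on $n$, $p$, and $q$.*

*Proof.* The integrand $\Phi_L$ is convex and $L$-Lipschitz, and $\Phi_L(\cdot,v)\in L^1$ for all $v\in\mathbb V$. Define
$$\Theta(u):=\operatorname*{argmin}_{v\in\mathbb V}\Big\{\tfrac12\|v-\psi\|^2+\kappa^{-2}\int\Phi_L(x,v)\Big\},\qquad\psi:=u-\kappa^{-2}A^{-1}Tu.$$
Proximal maps are nonexpansive, so $\Theta$ is a contraction with factor $(1-\kappa^{-2})^{1/2}$. Its fixed point $u_L$ satisfies $\langle Tu_L,u_L-v\rangle\le\int(\Phi_L(v)-\Phi_L(u_L))$ for all $v\in\mathbb V$. Together with (15), this gives
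$$\|u_L-\bar u\|^2\le\int\big(\Phi_L(\bar u)-\Phi_L(u_L)+\lambda\cdot(u_L-\bar u)\big).$$
Where $|\lambda|\le L$, the affine minorant $\Phi(\bar u)+\lambda\cdot(z-\bar u)$ of $\Phi$ is also a minorant of $\Phi_L$. Since $\Phi_L\le\Phi$, the integrand is nonpositive there. Elsewhere it is at most $2|\lambda||u_L-\bar u|$. By Hölder's inequality,
$$\|u_L-\bar u\|\le2S\,\|\lambda I_{\{|\lambda|>L\}}\|_{L^{q'}}\le2S\,\|\lambda\|_{L^p}^{p/q'}L^{1-p/q'}.$$
We can therefore choose $L\ge1$ with $\log L\le C\log(B/\varepsilon)$ such that $\|u_L-\bar u\|\le\varepsilon/3$.

The substitution $v=\psi+w$ turns the evaluation of $\Theta$ into (Q) with the integrand $\kappa^{-2}\Phi_L(x,\psi(x)+z)$. By Theorem 5.4, it can be carried out up to an error $\varepsilon/(6\kappa^2)$ in $\mathbb V$ with $C\log^{3n+2}(B/\varepsilon)$ solves and local operations. The resulting inexact fixed point iterates satisfy
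$$\|u_k-u_L\|\le e^{-k/(2\kappa^2)}\|u_0-u_L\|+\varepsilon/3.$$
Thus $C\kappa^2\log(B/\varepsilon)$ iterations suffice. □

**Remark 6.3 (General meshes).** *On a shape-regular simplicial mesh, the $H^1$-norm of piecewise affine functions is uniformly equivalent to a norm of type (D), with lumped masses and edge weights $|e|^{d-2}$. Theorem 6.2 therefore applies to nodal constraints with a mesh-independent $\kappa$ and without an angle condition. The discrete multiplier enters only through the logarithm of its norm.*

## 7 Summary

We have bounded the total number of linear solves for the $H^1$-projection onto the Gibbs simplex directly in function space. For bounded loads, the semismooth Newton iteration along the Moreau-Yosida path requires a power of $1/\varepsilon$ steps in the worst case. A weighted exponential path can be followed with feasible iterates in $O(n^2\log^2(n/\varepsilon))$ steps. Combined with an induction on the number of components, the two-phase version of this method yields polylogarithmic bounds for all convex Lipschitz integrands in a fixed number of components. The same holds for strongly monotone Lipschitz variational inequalities with a sufficiently integrable multiplier.

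We have assumed exact linear solves and have not tested the methods numerically. The constants in Algorithm 5.1 are large, so Theorem 5.4 should be read as a complexity result. Whether its exponent can be made independent of $n$, as it is for the simplex, remains open.
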